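\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ccert}{\mathcal{C}^{\mathrm{cert}}_{M,T}}

\title{Counting Coverage Events:\\
A Short Proof of the Selection--Stopping Composition Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Intervals that cover $M$ Gaussian means at every time up to $T$ must be wider than an interval for one
mean at one time. Shihab and Habib showed that, for intervals centered at the sample means, the optimal
inflation in squared half-width is $\Theta_\alpha(\log(eM)+\log\log(e^eT))$. We give a simpler proof of
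their theorem, including its explicit bounds. Its tools are the formula for a ratio of Gaussian densities
and the Cauchy--Schwarz inequality. The main observation is that the coverage events of about $M\log T$
suitably chosen means are pairwise disjoint. This replaces both the construction of independent block
increments and the estimate for their maximum. The same argument removes the centering assumption and
determines the dependence on $\alpha$ up to absolute constants.
\end{abstract}

\section{Introduction}
An analyst who follows many running averages can decide afterwards which one to report and when to stop.
Confidence intervals that survive both decisions must cover every mean at every time. The main theorem of
\citet{shihab2026} prices this guarantee for Gaussian data: in squared half-width, the choice among $M$
coordinates contributes $\log M$, the choice among $T$ times contributes $\log\log T$, and the two
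contributions add.

Their proof uses different methods in the two directions. The upper bound combines a weighted error
allocation over epochs with a Gaussian maximal inequality. The lower bound converts coverage into bounds
on partial sums, differences these sums to obtain independent Gaussian variables, and then applies a
lower bound on the quantiles of a Gaussian maximum. That last estimate is what produces the logarithm.

We work instead with one finite set of alternative means, the multiples of the vectors $\pm2^{-k}e_j$ by
a common factor. For the upper bound, any failure of coverage makes the likelihood ratio of one
alternative large. For the lower bound, narrow intervals cannot keep covering two alternatives, so the
corresponding coverage events are disjoint. Each event is likely under its own mean, by validity, and
Cauchy--Schwarz keeps it from being too rare under the zero mean. Adding the probabilities gives the
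result. No estimate of a Gaussian tail or a Gaussian maximum is needed.

The upper bound is a classical argument with equal weights, included in full for completeness. Our
contribution is the lower-bound proof. Because it never looks at the centers of the intervals, it also
shows that no other estimator improves on the sample mean by more than a constant factor.

\section{Setup and Related Work}
Under $\Pp_\mu$, the vectors $X_1,X_2,\ldots$ are independent with law $N(\mu,I_M)$. Put
$S_t=X_1+\cdots+X_t$, with coordinates $S_{j,t}$, and let $e_1,\ldots,e_M$ be the standard basis. A
\emph{certifier} $A$ reports, for each $j\le M$ and $1\le t\le T$, a closed interval $C_{j,t}$ whose
endpoints are measurable functions of $X_{1:t}$. Write $w_{j,t}$ for its half-width and
$C_t=\prod_jC_{j,t}$ for the rectangle at time $t$. The certifier is \emph{centered} if $C_{j,t}$ has
midpoint $S_{j,t}/t$. It is \emph{$\alpha$-valid} if
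\[
\Pp_\mu(\mu\in C_t\text{ for all }t\le T)\ge1-\alpha
\qquad\text{for every }\mu\in\mathbb R^M.
\]

\begin{definition}[Envelope and cost; \citealp{shihab2026}]
With $q_\alpha=\Phi^{-1}(1-\alpha/2)$, set
\[
\rho(A)=\sup_{x_{1:T}}\ \max_{j\le M,\,t\le T}\sqrt t\,w_{j,t}(x_{1:t}),
\qquad
\Ccert=\inf_A\frac{\rho(A)^2}{q_\alpha^2},
\]
where the infimum runs over centered $\alpha$-valid certifiers.
\end{definition}

\subsection{Related Work}
Time-uniform bounds from likelihood ratios go back to \citet{ville1939}. Tuning one likelihood ratio to
each geometric epoch is the method of \citet{darling1967}, developed systematically by
\citet{howard2021}. Our upper bound is an instance of it.

For a scalar parameter, \citet{farrell1964} proved that sequential tests must pay an iterated logarithm,
and \citet{kirichenko2020} and \citet{duchi2024} proved asymptotic lower bounds for arbitrary estimators.
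Duchi and Haque place the parameter in a Cantor set and accumulate conditional testing errors by
induction.

The closest precedent for our lower bound is the analysis of sign testing by \citet{chen2015}; see also
\citet{agrawal2025}. The plan of finding disjoint events at geometric scales, transferring them to a
common null, and summing is theirs. Their events say that a test stops within a given time window. One
must then show that each window is likely, and space the scales so that the windows do not overlap. We
use the coverage events themselves. Their probability is given by the validity hypothesis, their
disjointness follows from the width bound, and coordinates and scales are counted together.

Two other ingredients have familiar sources. Packing disjoint sets under a Gaussian measure underlies the
proof of the dual Sudakov inequality in \citet[Chapter~3]{ledoux1991}. Changing measure by
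Cauchy--Schwarz is standard \citep{brown1996,tsybakov2009}, and Shihab and Habib use it for their
separate result on H\"older adaptation. None of the results cited in this subsection is assumed below.

\subsection{Two Consequences of One Identity}
For $\nu\in\mathbb R^M$, the ratio of the densities of $X_{1:t}$ under $\Pp_\nu$ and $\Pp_0$ is
\[
L_t^\nu=\exp\bigl(\langle\nu,S_t\rangle-t\|\nu\|_2^2/2\bigr).
\]
Thus every event $E$ determined by $X_{1:t}$ satisfies
\begin{equation}\label{eq:lr}
\Pp_\nu(E)=\E_0[L_t^\nu\mathbf 1_E].
\end{equation}

\begin{lemma}[First passage; Ville]\label{lem:passage}
For $b>0$, we have $\Pp_0(L_t^\nu\ge b\text{ for some }t\ge1)\le1/b$.
\end{lemma}

\begin{proof}
Let $H_t$ be the event that $L^\nu$ first reaches $[b,\infty)$ at time $t$. These events are disjoint, so
\eqref{eq:lr} gives $b\sum_t\Pp_0(H_t)\le\sum_t\Pp_\nu(H_t)\le1$.
\end{proof}

\begin{lemma}[Transfer to the zero mean]\label{lem:transfer}
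If $E$ is determined by $X_{1:t}$, then $\Pp_\nu(E)^2\le e^{t\|\nu\|_2^2}\,\Pp_0(E)$.
\end{lemma}

\begin{proof}
Apply Cauchy--Schwarz to \eqref{eq:lr}, using $(L_t^\nu)^2=e^{t\|\nu\|_2^2}L_t^{2\nu}$ and
$\E_0L_t^{2\nu}=1$.
\end{proof}

\section{One Set of Alternatives and Matching Bounds}
Table~\ref{tab:steps} compares the two proofs step by step. Throughout, let
\[
K=\lfloor\log_4T\rfloor,\qquad
D=\{\pm2^{-k}e_j:\ 1\le j\le M,\ 0\le k\le K\},\qquad
N=|D|=2M(K+1).
\]

\begin{table}[ht]
\centering
\small
\begin{tabular}{lll}
\toprule
Step & \citet{shihab2026} & This paper\\
\midrule
Upper bound: allocation & Weights proportional to $(k+1)^{-2}$ & Equal weights\\
Upper bound: estimate & Gaussian maximal inequality & Lemma~\ref{lem:passage}\\
Lower bound: structure & Independent block increments & Disjoint coverage events\\
Lower bound: estimate & Quantiles of a Gaussian maximum & Cauchy--Schwarz\\
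\midrule
Scope & Centered intervals, fixed $\alpha$ & Any centers, uniform in $\alpha$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. The middle column follows the outline in the main text of
\citet{shihab2026}; we have not seen their supplement.}
\label{tab:steps}
\end{table}

\subsection{The composition law: statement and proof}
Part~(c) below is the full selection--stopping composition theorem of \citet{shihab2026}.

\begin{theorem}[Composition law]\label{thm:main}
Let $M,T\ge1$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] The centered certifier with $w_{j,t}=r/\sqrt t$ and $r^2=\frac94\log(N/\alpha)$ is
$\alpha$-valid.
\item[(b)] Every $\alpha$-valid certifier $A$, centered or not, satisfies
\[
\rho(A)^2\ge\frac1{16}\log\frac{N(1-\alpha)^2}{\alpha}.
\]
\item[(c)] Suppose that $\alpha<1/2$ and $T\ge16$, and put $\ell=\log(eM)+\log\log(e^eT)$. Then
\[
c_\alpha\log(eMK)\le c_\alpha\ell\le\Ccert\le C_\alpha\ell,
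\qquad
c_\alpha=\frac1{96q_\alpha^2},\quad C_\alpha=\frac{9\log(e/\alpha)}{4q_\alpha^2},
\]
and
\begin{equation}\label{eq:explicit}
\Ccert\le\frac8{q_\alpha^2}\left[\log\frac{\pi^2M}{3\alpha}+2\log(K+1)\right].
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(a) Upper bound.} By translation we may take $\mu=0$. If coverage fails, then
$\sigma S_{j,t}>r\sqrt t$ for some sign $\sigma$, coordinate $j$ and time $t\le T$. Put
$k=\lfloor\log_4t\rfloor$ and $\nu=\frac23r\sigma2^{-k}e_j$. The number $u=\frac23\,2^{-k}\sqrt t$ lies in
$[\frac23,\frac43]$, so
\[
\log L_t^\nu\ge r^2\bigl(u-u^2/2\bigr)\ge\tfrac49r^2=\log(N/\alpha).
\]
Hence one of the $N$ processes $L^\nu$, $\nu\in\frac23rD$, reaches $N/\alpha$. By
Lemma~\ref{lem:passage}, this has probability at most $\alpha$.

\medskip
\emph{(b) Lower bound.} Assume $\rho(A)<\infty$ and fix $r>\rho(A)$. For each
$\nu=\pm4r2^{-k}e_j\in4rD$, call $k$ the level of $\nu$ and define
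\[
E_\nu=\{\nu\in C_t\text{ for all }t\le4^k\}.
\]
Also let $E_0=\{0\in C_t\text{ for all }t\le T\}$.

These $N+1$ events are pairwise disjoint. Indeed, take $\nu=\pm4r2^{-k}e_j$, and let $\nu'\ne\nu$ be
either zero or of level at least $k$. The ratio $\nu'_j/\nu_j$ is at most $1/2$, so
$|\nu_j-\nu'_j|\ge2r2^{-k}$. On $E_\nu\cap E_{\nu'}$ the interval $C_{j,4^k}$ would contain both $\nu_j$
and $\nu'_j$, but its length is less than $2r2^{-k}$.

Validity at $\nu$ and Lemma~\ref{lem:transfer} with $t=4^k$ give
\[
(1-\alpha)^2\le\Pp_\nu(E_\nu)^2\le e^{16r^2}\,\Pp_0(E_\nu).
\]
Sum over $\nu\in4rD$. By disjointness and validity at zero,
\[
N(1-\alpha)^2\le e^{16r^2}\bigl(1-\Pp_0(E_0)\bigr)\le\alpha e^{16r^2}.
\]
Now let $r\downarrow\rho(A)$.

\medskip
\emph{(c) Constants.} Here $K\ge2$ and $N\ge6$. Since $N/\alpha\ge8$, we have
$N(1-\alpha)^2/\alpha\ge N/(4\alpha)\ge(N/\alpha)^{1/3}$. Parts (a) and (b) therefore give
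\begin{equation}\label{eq:twosided}
\tfrac1{48}\log(N/\alpha)\le q_\alpha^2\,\Ccert\le\tfrac94\log(N/\alpha).
\end{equation}
This implies \eqref{eq:explicit}, because $N\le\pi^2M(K+1)^2/3$. Next,
$e^\ell=eM(e+\log T)$ and $K+1\le e+\log T\le3(K+1)$, so
\begin{equation}\label{eq:compare}
\max\{N,\,eMK\}\le e^\ell\le N^2.
\end{equation}
Together with $\ell\ge1$, this yields $\log(eMK)\le\ell$ and
$\ell/2\le\log(N/\alpha)\le\ell\log(e/\alpha)$. Substituting in \eqref{eq:twosided} finishes the proof.
\end{proof}

The constants in \eqref{eq:twosided} are absolute, so the bounds match in $\alpha\in(0,1/2)$ as well as in
$M$ and $T$. By part~(b), the same display holds when the infimum defining $\Ccert$ includes uncentered
certifiers.

\subsection{Companion statements: quantiles, checkpoints and unknown horizon}
The original argument also controls realized widths, needs coverage only at geometric times, and uses a
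band that does not depend on $T$. The new proof retains all three features. In this subsection
$\alpha<1/2$ and $T\ge16$.

\begin{corollary}[Realized widths]\label{cor:quantile}
Let $A$ be centered and $\alpha$-valid, let $\gamma\in(\alpha,1)$, and put $p=\gamma-\alpha$. Under any
$\Pp_\mu$, the $\gamma$-quantile $Q$ of $W_A=\max_{j,t}\sqrt t\,w_{j,t}$ satisfies
\[
Q^2\ge\frac{\log(eMK)}{32+4p^{-2}\log(1/p)}.
\]
\end{corollary}

\begin{corollary}[Checkpoints]\label{cor:check}
If $A$ is required to be $\alpha$-valid only at the times $4,4^2,\ldots,4^K$, then
$\rho(A)^2\ge\frac1{48}\log(eMK)$, even when the envelope is taken over those times alone.
\end{corollary}

\begin{corollary}[Unknown horizon]\label{cor:free}
Let $r_k^2=\frac94\log\bigl(2M(k+1)(k+2)/\alpha\bigr)$. The centered certifier with
$w_{j,t}=r_k/\sqrt t$ for $4^k\le t<4^{k+1}$ is $\alpha$-valid for every $T$, and its cost
$\rho(A)^2/q_\alpha^2$ is at most the right side of \eqref{eq:explicit}.
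\end{corollary}

Appendix~\ref{app:proofs} proves these corollaries. Theorem~\ref{thm:main} does not depend on them.

\section{Numerical Comparison}
Table~\ref{tab:numbers} sets our bounds beside the Monte Carlo estimates of the optimal squared envelope
reported by \citet{shihab2026}. We ran no new simulations. At these four points our upper bound is within
a factor $1.4$ of the estimate and is less than a quarter of the earlier explicit bound. The lower bound
has the right order but a loose constant.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lrrrr}
\toprule
$(M,T)$ & Theorem~\ref{thm:main}(b) & Reported estimate & Theorem~\ref{thm:main}(a) & From \eqref{eq:explicit}\\
\midrule
$(1,10^2)$ & $0.31$ & $8.20$ & $11.42$ & $55.7$\\
$(16,10^3)$ & $0.50$ & $15.52$ & $18.16$ & $81.4$\\
$(64,10^4)$ & $0.61$ & $18.91$ & $22.04$ & $97.9$\\
$(256,10^5)$ & $0.71$ & $22.60$ & $25.72$ & $113.0$\\
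\bottomrule
\end{tabular}
\caption{Bounds on $q_\alpha^2\,\Ccert$ at $\alpha=0.05$.}
\label{tab:numbers}
\end{table}

\section{Discussion and Conclusion}
The composition law comes from a count. A certifier has to distinguish $N=2M(K+1)$ alternatives from zero
and from one another, one for each sign, coordinate and scale. Each alternative uses up a share of the
error budget $\alpha$ that is exponentially small in $\rho^2$, so the optimal $\rho^2$ has order
$\log(N/\alpha)$. The selection and stopping terms add because $N$ is a product. This explanation needs
neither independence across time scales nor any information about where the intervals are centered.

\appendix
\section{Proofs of the Companion Statements}\label{app:proofs}

\begin{proof}[Proof of Corollary~\ref{cor:quantile}]
Assume that $Q=\inf\{x:\Pp_\mu(W_A\le x)\ge\gamma\}$ is finite. With $\Pp_\mu$-probability at least $p$,
the certifier covers $\mu$ throughout and $W_A\le Q$. The centered band with half-widths $Q/\sqrt t$
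therefore has coverage at least $p$ at $\mu$, and by translation at every mean.
Theorem~\ref{thm:main}(b), with $1-p$ in place of $\alpha$, gives $16Q^2\ge\log(Np^2)$. Coverage at
$j=t=1$ also gives $p\le2Q/\sqrt{2\pi}\le Q$. By \eqref{eq:compare},
\[
\log(eMK)\le2\log N\le32Q^2+4\log(1/p)\le\bigl(32+4p^{-2}\log(1/p)\bigr)Q^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:check}]
In the proof of Theorem~\ref{thm:main}(b), keep only the levels $1\le k\le K$ and let $t$ range over
checkpoints in the definitions of $E_\nu$ and $E_0$. The argument is otherwise unchanged, with $2MK$
alternatives, and gives
\[
16\rho(A)^2\ge\log\frac{2MK(1-\alpha)^2}{\alpha}\ge\log(MK)\ge\tfrac13\log(eMK).
\]
The last two steps use $\alpha<1/2$ and $MK\ge2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
As in the proof of Theorem~\ref{thm:main}(a), a failure during $[4^k,4^{k+1})$ forces one of $2M$ fixed
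likelihood-ratio processes to reach $2M(k+1)(k+2)/\alpha$. By Lemma~\ref{lem:passage}, the total failure
probability is at most $\sum_{k\ge0}\alpha/[(k+1)(k+2)]=\alpha$. The envelope up to time $T$ is $r_K$,
and the cost bound follows from $2(K+2)\le\pi^2(K+1)/3$.
\end{proof}

\end{document}
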